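\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Convergence of mirror descent up to the boundary for image restoration under multiplicative Gamma noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Ratti and Guo state that mirror descent with the potential $\sum_j1/x_j$ converges to a critical point of their energy for deblurring under Gamma noise. Their argument needs the iterates to stay away from zero, and we show that this can fail for a blur of two pixels. When it holds, the theorem follows in one paragraph from the classical \L{}ojasiewicz inequality. We then prove the theorem as stated, with no additional hypothesis and for every analytic regularizer. The proof rests on one length estimate in a moving frame. It quotes general facts about subanalytic sets, but no convergence theorem for algorithms or gradient flows.
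\end{abstract}

\section{Introduction}

Speckle in radar and ultrasound images is usually modeled by
\[
y=(Ax)\eta,
\]
where $A$ is a blur and $\eta$ is Gamma noise of mean one. The negative log-likelihood gives the Aubert--Aujol (AA) fidelity \cite{AA}. Yang, Ratti and Guo \cite{YRG} add a learned regularizer and a box constraint, and minimize the sum by mirror descent with the potential $h(x)=\sum_j1/x_j$. Their main result \cite[Theorem 6]{YRG} says that the iterates converge to a critical point.

Their proof checks the hypotheses of a theorem of Hurault et al.\ \cite{HKLP}, which builds on relative smoothness \cite{BBT} and the Kurdyka--\L{}ojasiewicz (K\L{}) analysis of \cite{BSTV}. To verify its condition (v), the proof asserts that sublevel sets are bounded away from the coordinate hyperplanes. The fidelity, however, only keeps $Ax$ away from zero, and the iterates can approach these hyperplanes (Remark \ref{rem:gap}). Chen and So \cite{CS} and Chen, Fan and So \cite{CFS} handle boundary limits by a scaled K\L{} inequality, which they establish for potentials with closed domain. This does not cover $h$, whose Hessian metric puts the boundary at infinite distance.

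The missing case therefore concerns a bounded coordinate of a gradient sequence that escapes to infinity. In continuous time, such questions go back to Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusi\'nski \cite{KMP} and extended to infinity by Do, Jentzen and Kuckuck \cite{DJK1}. The stronger non-oscillation conjecture was recently proved by Ding \cite{Ding} for convergent analytic gradient trajectories, and by Do, Jentzen and Kuckuck \cite{DJK2} for possibly unbounded definable ones. These theorems concern exact flows, and we do not use them.

In this work we give two proofs. Remark \ref{rem:interior} settles in one paragraph the case that the argument of \cite{YRG} covers. Theorem \ref{thm:main} is the full statement. Its proof is longer than the incomplete one in \cite{YRG}, but we know of no other complete proof.

The second proof owes much to Ding. Lemmas \ref{lem:der} and \ref{lem:graph} adapt \cite[Lemma 2.2 and Proposition 3.1]{Ding}, and our use of definable sections follows \cite[Lemma 4.2]{Ding}. Curved normal fibers, and energy levels that can only be crossed downwards, also come from that paper. We reparameterize the energy along a curve of least slope, as in Kurdyka \cite{Kur}; see \cite{DJK1} for a change of energy variable depending on the radius. To our knowledge, two ingredients are new. One is a radius that the iterates push outwards, which replaces the analysis of large excursions in \cite{Ding,DJK2}. The other is the treatment of discrete, constrained steps.

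Section \ref{sec:model} sets up the iteration and rewrites it as a projected gradient scheme. Section \ref{sec:conv} proves convergence, and Section \ref{sec:concl} concludes. The facts about definable sets that we quote are stated in Appendix \ref{app}.

\section{Mirror descent for the AA-type model}\label{sec:model}

\subsection{The energy and the iteration}

As in \cite{YRG}, let $A\in\R^{m\times n}$ have nonnegative entries and no zero row, let $y\in(0,\infty)^m$ and $a,\lambda>0$, and set
\[
F(x)=\sum_{i=1}^m\Big(\frac{y_i}{(Ax)_i}+\log(Ax)_i\Big)+\lambda R_\theta(x),
\qquad \Psi=F+\iota_{[0,a]^n}.
\]
The regularizer $R_\theta$ is built from linear filters, Gaussians, and square roots and reciprocals of quantities bounded below by a positive constant. It is thus real analytic on $\R^n$, which is all that we use. A point is critical if $-\nabla F$ lies in the normal cone of $[0,a]^n$ there.

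Throughout we assume the step-size condition
\begin{equation}\label{eq:smad}
\bar Lh-F\ \text{ is convex on }(0,a]^n,\qquad \tau>0,\qquad 0<\tau\bar L<1.
\end{equation}
Such an $\bar L$ exists. If $a_i^*$ is the least positive entry in row $i$ of $A$, the Cauchy--Schwarz inequality gives $(Av)_i^2\le (Ax)_i^3(a_i^*)^{-1}\sum_jv_j^2/x_j^3$. Comparing Hessians, any
$\bar L\ge\sum_iy_i/a_i^*+\frac12\lambda a^3\max_{[0,a]^n}\|\nabla^2R_\theta\|$ will do. This includes the constant of \cite{YRG}.

Let $D_h(x',x)=\sum_j(x'_j-x_j)^2/(x'_jx_j^2)$ be the Bregman distance of $h$, and let $x^0\in(0,\infty)^n$. The iterate $x^{k+1}$ minimizes $\langle\nabla F(x^k),x\rangle+\tau^{-1}D_h(x,x^k)$ over $(0,a]^n$, that is,
\begin{equation}\label{eq:MD}
(x_j^{k+1})^{-2}=\max\big\{a^{-2},\ (x_j^k)^{-2}+\tau\,\partial_jF(x^k)\big\}.
\end{equation}
This agrees with \cite[(7)]{YRG} whenever the square root in that formula is defined. Dropping $x^0$ if necessary, we assume $x^0\in(0,a]^n$.

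We write $\Delta x^k=x^{k+1}-x^k$, and likewise for other sequences. The notation $f\lesssim g$ means $f\le Cg$ for a constant $C$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

\begin{proposition}\label{prop:basic}
The iterates satisfy
\begin{equation}\label{eq:descent}
F(x^{k+1})\le F(x^k)-(\tau^{-1}-\bar L)\,D_h(x^{k+1},x^k).
\end{equation}
They stay in a compact polytope $\mathcal K\subset[0,a]^n$ near which $F$ is analytic. If they converge, their limit is a critical point of $\Psi$.
\end{proposition}

\begin{proof}
By \eqref{eq:smad}, $F(x^{k+1})\le F(x^k)+\langle\nabla F(x^k),\Delta x^k\rangle+\bar LD_h(x^{k+1},x^k)$, and minimality of $x^{k+1}$ gives \eqref{eq:descent}. The function $y_i/t+\log t$ is bounded below and tends to $+\infty$ as $t\downarrow0$. So we may take $\mathcal K=\{x\in[0,a]^n:\min_i(Ax)_i\ge t_0\}$ for some $t_0>0$.

Let $x^k\to x^*$. If $x_j^*>0$, passing to the limit in \eqref{eq:MD} gives $\partial_jF(x^*)\le0$, with equality if $x_j^*<a$. If $x_j^*=0$, then $\partial_jF(x^*)\ge0$, since otherwise $x_j^k$ would eventually be nondecreasing.
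\end{proof}

\begin{remark}[Iterates bounded away from zero]\label{rem:interior}
If $\inf_{j,k}x_j^k>0$, the classical argument of \cite{AMA,AB} finishes the proof. Put $d_k=|\Delta x^k|$ and $F_k=F(x^k)-\lim_iF(x^i)$. We may assume all $F_k>0$, since otherwise the sequence is eventually constant. If $x_j^k<a$, then \eqref{eq:MD} at step $k-1$ gives $|\partial_jF(x^k)|\lesssim d_{k-1}$. Apply the \L{}ojasiewicz inequality to $F$ on each of the finitely many affine spaces obtained by setting some coordinates equal to $a$. It gives $F_k^{1-\alpha}\lesssim d_{k-1}$ for some $\alpha\in(0,1)$. By concavity and \eqref{eq:descent},
\[
F_k^\alpha-F_{k+1}^\alpha\gtrsim d_k^2/d_{k-1}\ge2d_k-d_{k-1}.
\]
Summing gives $\sum d_k<\infty$, and the limit is critical by Proposition \ref{prop:basic}.
\end{remark}

\begin{remark}[The boundary cannot be avoided]\label{rem:gap}
Take $A=\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, $y=(3,1)$, $a=10$, and zero weights, so that $R_\theta=0$. A critical point in $(0,10)^2$ would solve $Ax=y$, whose only solution is $(5,-1)$. If some $x_j=10$, then $Ax>y$ and $\nabla F(x)>0$, so $x$ is not critical either. By Remark \ref{rem:interior}, $\inf_{j,k}x_j^k=0$ for every initial point.
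\end{remark}

\subsection{Reduction to a projected gradient scheme}

We flatten the Hessian metric of $h$, as in \cite{CFS}. With componentwise operations, put
\[
s^k=\sqrt{8/x^k},\qquad s_*=\sqrt{8/a},\qquad G(s)=\tau F(8/s^2).
\]
Let $\Omega$ be a closed neighborhood of $\{s>0:8/s^2\in\mathcal K\}$ of small constant radius. Then $G$ is analytic and definable near $\Omega$, and each of its derivatives is bounded on $\Omega$. Let $P$ be the projection onto $[s_*,\infty)^n$, and set
\[
u(s)=P(s-\nabla G(s))-s,\qquad
E=G-\tfrac12|\nabla G|^2+\tfrac12\dist\big(s-\nabla G,[s_*,\infty)^n\big)^2.
\]
The function $E$ is the forward--backward envelope of Patrinos and Bemporad \cite{PB}. It is $C^1$, and differentiation gives
\begin{equation}\label{eq:FBE}
\nabla E=-(I-\nabla^2G)\,u.
\end{equation}

\begin{lemma}\label{lem:flat}
Let $\kappa=(1-\tau\bar L)/4$. Then $\sum_k|\Delta s^k|^2<\infty$, and for large $k$,
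\[
\Delta s^k=u(s^k)+O(|\Delta s^k|^2),\qquad I-\nabla^2G(s^k)\succeq2\kappa I.
\]
\end{lemma}

\begin{proof}
Write $s=s_j^k$ and $s'=s_j^{k+1}$. The $j$th term of $D_h(x^{k+1},x^k)$ is $(s^2-s'^2)^2/(8s'^2)\ge(s-s')^2/8$, so \eqref{eq:descent} gives summability.

The update reads $s'^4=\max\{s_*^4,\ s^4-4s^3\partial_jG\}$. Hence
\[
s-\partial_jG\le s+\frac{s'^4-s^4}{4s^3}=s'+O(|s'-s|^2),
\]
with equality unless $s'=s_*$. In both cases $\max\{s_*,s-\partial_jG\}=s'+O(|s'-s|^2)$.

Finally, $(dx_j/ds_j)^2\,\partial_j^2h=1$. The chain rule and \eqref{eq:smad} therefore give $\nabla^2G\preceq\tau\bar LI+\operatorname{diag}(-3\partial_jG/s_j)$ at $s^k$, where $-\partial_jG\le u_j\to0$.
\end{proof}

\section{Convergence analysis of mirror descent up to the boundary}\label{sec:conv}

If the iterates fail to converge, we locate a definable graph around which $s^k$ oscillates at the largest possible scale. We then show that the rescaled displacement from this graph converges, which is a contradiction.

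\subsection{Estimates for definable families}

An \emph{exceptional set} is a closed definable set with empty interior. For $K\ge2$, a point $p=(q,\rho)\in\R^d\times(0,\infty)$ is \emph{$K$-far} from $Z$ if $Z$ misses the box
\[
\{(q',\rho'):|q'-q|\le K\rho,\ \rho/K\le\rho'\le K\rho\}.
\]
In that case $\dist(p,Z)\ge\rho/2$. Partially defined functions are extended by zero.

\begin{lemma}\label{lem:der}
For every definable $\varphi:\R^N\to\R$, $N\ge1$, there is a nonempty exceptional set $Z$ off which $\varphi$ is $C^3$, has locally constant sign, and satisfies
\begin{equation}\label{eq:logder}
\dist(p,Z)\,|\nabla\varphi(p)|\lesssim|\varphi(p)|.
\end{equation}
If $\varphi=\varphi(q,\rho)$ is bounded, we can also ensure that $\rho|\nabla\varphi|\lesssim1/\log K$ and $\rho^2|\nabla^2\varphi|\lesssim1$ at points $K$-far from $Z$.
\end{lemma}

\begin{proof}
Let $Z$ contain the origin, the points near which $\varphi$ is not $C^3$, and the boundaries of the sign sets of $\varphi$, $\partial_i\varphi$ and $\partial_i(\partial_i\varphi/\varphi)$. Suppose that $\dist(p,Z)|\partial_i\varphi/\varphi|$ is unbounded. For each $T$, choose definably a point $p$ where it exceeds $T$. Move a distance $\dist(p,Z)/2$ along the $i$th axis, in a direction in which $|\partial_i\varphi/\varphi|$ does not decrease. The values of $\varphi$ at the two ends differ by a factor of at least $e^{T/2}$. This factor is definable in $T$, contradicting polynomial boundedness.

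For bounded $\varphi$, add the boundaries of the sign sets of $\partial_i(\rho\,\partial_i\varphi)$. Then $\rho\,\partial_i\varphi$ is monotone and of constant sign along the $i$th coordinate segment through $p$ in the box. Integrating on the appropriate side of $p$ gives $\rho|\partial_i\varphi(p)|\log K\le2\sup|\varphi|$. The Hessian bound follows from \eqref{eq:logder} for $\partial_i\varphi$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $X_p$, $p=(q,\rho)$, be a definable family of compact subsets of a fixed open ball. There are an exceptional set $Z$ and a bounded definable map $\Lambda$ with the following property. If $K$ is large, $p$ is $K$-far from $Z$, and $|p-p'|\le\rho/2$, then
\[
\dist(w,X_p)\lesssim|D\Lambda(p)(p-p')|+|p-p'|^2/\rho^2\qquad\text{for all }w\in X_{p'}.
\]
\end{lemma}

\begin{proof}
Put the boundary of $\{p:X_p=\emptyset\}$ in $Z$, so that we need only consider nonempty fibers. For $w$ in the ball, $f(p,w)=\dist(w,X_p)$ is bounded and $1$-Lipschitz in $w$. Let $W_p$ be the set of $w$ such that $f$ is differentiable at $(p,w)$. For a definable section $w(p)\in W_p$, the chain rule gives, off an exceptional set,
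\begin{equation}\label{eq:section}
|D_pf(p,w(p))\,\zeta|\le|D[f(p,w(p))]\,\zeta|+|Dw(p)\,\zeta|\qquad\text{for all }\zeta.
\end{equation}

First choose a section with $|D_pf|>1/\rho$ wherever this is possible. By \eqref{eq:section} and Lemma \ref{lem:der}, it is impossible at far points, so there the covectors $D_pf(p,w)$, $w\in W_p$, form a bounded set. Next choose sections $w_i$ whose covectors form a basis of the span of this set, with volume at least half the supremum. By Cramer's rule, every covector in the set is a combination of these with coefficients of modulus at most $2$. Let $\Lambda$ collect all the $w_i(p)$ and $f(p,w_i(p))$. Then \eqref{eq:section} yields
\[
|D_pf(p,w)\,\zeta|\lesssim|D\Lambda(p)\,\zeta|\qquad(w\in W_p).
\]

Off an exceptional set, $W_p$ has full measure. Also, testing on a countable dense set of $w$ shows that the $p$ at which $f$ is discontinuous for some $w$ form a meager set. Being definable, it lies in an exceptional set. Add both sets to $Z$. By Fubini's theorem, we can integrate the last bound from $p'$ to $p$ for almost every $w$. The resulting estimate extends to all $w$ by continuity, and $\rho^2|D^2\Lambda|\lesssim1$ finishes the proof.
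\end{proof}

Both constructions can be carried out with parameters. So if the data range over a definable family, the sets $Z$ do too.

\subsection{Moving frames}

A sequence is \emph{non-oscillating} if every definable set eventually contains either all of its terms or none.

\begin{lemma}\label{lem:graph}
Suppose that $x^k$ does not converge. Then there are $d<n$, a coordinate projection $\pi:\R^n\to\R^d$, an open definable set $D\subset\R^d$, and a definable $C^3$ map $\gamma:D\to\R^n$ with bounded derivative and $\pi\circ\gamma=\mathrm{id}$, such that
\[
\bar q_k=\pi s^k,\qquad r_k=1+|s^k-\gamma(\bar q_k)|
\]
have the following properties.
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item The sequence $\bar q_k$ is non-oscillating and eventually lies in $D$. Moreover, $r_k=o(\dist(\bar q_k,Z))$ for every exceptional $Z\subset\R^d$.
\item There is no non-oscillating sequence $(q_k,t_k)\in D\times(0,\infty)$ with $t_k\lesssim r_k$ for which $(s^k-\gamma(q_k))/t_k$ converges.
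\end{enumerate}
\end{lemma}

\begin{proof}
Some coordinate $s_j^k$ has a finite cluster value $\bar s$ to which it does not converge. Fix a nonprincipal ultrafilter $\mathfrak u$ on $\mathbb N$ along which $s_j^k\to\bar s$. Call a definable set $X$ \emph{unstable} if it contains $s^k$ along $\mathfrak u$, but not for all large $k$. Call a nonnegative sequence \emph{small} if it is $O(\dist(s^k,X^c))$ along $\mathfrak u$ for some unstable $X$. Sums of small sequences are small, and along $\mathfrak u$ a small sequence is negligible compared with any sequence that is not small. Constants are small, because a thin slab $\{|s_j-\bar s|<\varepsilon\}$ is unstable.

Among definable sets at small distance from $s^k$, choose one of least dimension $d$. The hyperplane $s_j=\bar s$ shows that $d<n$. By (A1) in Appendix \ref{app} and minimality, we may take this set to be a graph $\gamma(D)$ as in the statement. Choose $b_k\in D$ with $|s^k-\gamma(b_k)|$ small. If $d=0$, then $r_k$ is small and (i) is trivial.

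Let $d\ge1$ and let $Z\supset\partial D$ be nonempty and exceptional. Then $\dist(b_k,Z)$ is not small. Otherwise, lifting a shortest segment from $b_k$ to $Z$ would put $s^k$ at small distance from $\gamma(Z\cap D)\cup(\overline{\gamma(D)}\setminus\gamma(D))$, which has dimension less than $d$.

Let $D'$ be the component of $D\setminus Z$ containing $b_k$ along $\mathfrak u$. If $|\hat s^k-s^k|$ is small, the segment from $b_k$ to $\pi\hat s^k$ has length $o(\dist(b_k,Z))$ along $\mathfrak u$, so $|\hat s^k-\gamma(\pi\hat s^k)|$ is small. In particular, $r_k$ is small. Moreover, for each $\varepsilon>0$, the set
\[
\{s:\ \pi s\in D',\ 1+|s-\gamma(\pi s)|<\varepsilon\dist(\pi s,Z)\}
\]
contains every such $\hat s^k$ along $\mathfrak u$. Its complement is thus not at small distance from $s^k$. So the set is not unstable, and it eventually contains $s^k$. Since $Z$ may include the boundary of any definable set, (i) follows.

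Suppose that a sequence as in (ii) exists, with limit $Y$. Since $t_k$ is small, $2\varepsilon t_k\le\dist(s^k,X^c)$ along $\mathfrak u$ for some unstable $X$ and $\varepsilon>0$. The ball with center $\gamma(q_k)+t_kY$ and radius $\varepsilon t_k$ therefore lies in $X$ along $\mathfrak u$. This is a definable condition on $(q_k,t_k)$, so it holds eventually. But the ball eventually contains $s^k$, contradicting the instability of $X$.
\end{proof}

From now until Theorem \ref{thm:main}, suppose that $x^k$ does not converge and fix these objects. A \emph{scale} is a definable function on $\R^d$ that is positive at $\bar q_k$ for large $k$. We compare scales along $\bar q_k$. By (i), any ratio of scales has a limit in $[0,\infty]$. By (A2), there are finitely many scales $\chi_i$ such that every scale is $\asymp$ to a \emph{monomial} $\ell=\prod_i\chi_i^{\alpha_i}$ with $\alpha_i\in\mathbb Q$. Shrink $D$ so that the $\chi_i$ are positive and $C^3$ on it, and put
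\[
\nu=\nabla\ell/\ell=\sum_i\alpha_i\nabla\chi_i/\chi_i.
\]

Fix a monomial $\ell$. For large $k$, we define $q_k=\bar q_k+O(r_k)$ as the solution of
\begin{equation}\label{eq:fiber}
D\gamma(q)^{T}(s^k-\gamma(q))+\tfrac12|s^k-\gamma(q)|^2\,\nu(q)=0.
\end{equation}
To justify this, note that on any ball $|q-\bar q_k|\le Cr_k$, (i) and \eqref{eq:logder} give
\begin{equation}\label{eq:slow}
r_k|D^2\gamma|+r_k|\nu|+r_k^2|D\nu|\to0.
\end{equation}
The left side of \eqref{eq:fiber} therefore has derivative $-D\gamma^TD\gamma+o(1)$, where $D\gamma^TD\gamma\succeq I$, and it is $O(r_k)$ at $\bar q_k$. Strong monotonicity gives a unique zero in the ball when $C$ is large, and also gives $|\Delta q_k|\lesssim|\Delta s^k|$.

Since $|q_k-\bar q_k|\le|s^k-\gamma(q_k)|$, we have $1+|s^k-\gamma(q_k)|\asymp r_k$. By (i) and \eqref{eq:logder}, $q_k$ is non-oscillating and $f(q_k)/f(\bar q_k)\to1$ for every scale $f$.

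\begin{definition}
An \emph{$\ell$-frame} starts at a large index $k_0$ from any $\beta_{k_0}>0$, and is given by
\[
\rho_k=\beta_k\ell(q_k),\qquad Y_k=\frac{s^k-\gamma(q_k)}{\rho_k},\qquad
\Delta\beta_k=\kappa\beta_k(|Y_k|-1)_+.
\]
We write $p_k=(q_k,\rho_k)$ and $\psi_k=\kappa\rho_k(|Y_k|-1)_+$.
\end{definition}

Thus $\beta_k$ grows only when $Y_k$ leaves the unit ball. With $\vartheta_k=|s^k-\gamma(q_k)|/\ell(q_k)$, the rule is $\Delta\beta_k=\kappa(\vartheta_k-\beta_k)_+$. Hence
\[
(\vartheta_{k+1}-\beta_{k+1})_+\le(1-\kappa)(\vartheta_k-\beta_k)_++|\Delta\vartheta_k|.
\]
By \eqref{eq:slow}, this gives $\psi_{k+1}\le(1-\kappa+o(1))\psi_k+C|\Delta s^k|$. We conclude that
\begin{equation}\label{eq:wall}
\sum_k\psi_k^2<\infty,\qquad \beta_k\le\max\{\beta_{k_0},\vartheta_{k_0},\dots,\vartheta_{k-1}\}.
\end{equation}

\subsection{Finite length in a moving frame}

Equation \eqref{eq:fiber} makes the motion of $q_k$ act on $Y_k$ as a constraint force, while the growth of $\beta_k$ acts as the gradient of the wall potential
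\[
\omega(Y)=\tfrac\kappa2(|Y|-1)_+^2.
\]
So $Y_k$ is, up to errors, a \emph{bounded} descent sequence. The next result makes this precise. Let $\mathcal P=\{(q,\rho):q\in D,\ \rho>1,\ \rho|\nu(q)|<1/4\}$.

\begin{proposition}\label{prop:length}
For each monomial $\ell$ there are an exceptional set $Z_\ell\subset\R^{d+1}$ and a number $K$ with the following property. If, in an $\ell$-frame, $p_k$ lies in $\mathcal P$ and is $K$-far from $Z_\ell$ for all large $k$, then
\[
\sum_k|\Delta Y_k|<\infty
\qquad\text{and}\qquad
\sum_k\frac{|\Delta p_k-\xi(p_{k+1})|}{\rho_{k+1}}<\infty
\]
for some definable map $\xi$. All the sets $Z_\ell$ belong to one definable family.
\end{proposition}

\begin{proof}
The set $Z_\ell$ will contain $\partial\mathcal P$, the hyperplane $\rho=1$, and the sets that Lemmas \ref{lem:der} and \ref{lem:move} attach to the finitely many functions and families used below. Implied constants may depend on $\ell$, but not on $K$, $k$ or the frame. In this proof, $o(1)$ denotes a quantity that is as small as we wish once $K$ and $k$ are large.

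\step{1. The energy on a fiber.}
For $p=(q,\rho)\in\mathcal P$ and $\zeta\in\R^d$, put
\begin{align*}
N(p,Y)&=D\gamma(q)^TY+\tfrac12\rho|Y|^2\nu(q),\\
S_p&=\{Y:\ |Y|\le2,\ \gamma(q)+\rho Y\in\Omega,\ N(p,Y)=0\},\\
g(p,Y)&=E(\gamma(q)+\rho Y)+\rho^2\omega(Y),\\
\cL(p,Y,\zeta)&=g(p,Y)+\rho\langle\zeta,N(p,Y)\rangle.
\end{align*}
By \eqref{eq:fiber} and \eqref{eq:wall}, $|Y_k|\le1+o(1)$ and $Y_k\in S_{p_k}$. On $S_p$ we have $\cL=g$. The set $\{N(p,\cdot)=0\}$ is a round sphere or an affine space of dimension $n-d\ge1$, being an intersection of $d$ spheres or hyperplanes that meet transversally at $0$.

For $e\in g(p,S_p)$, let $\mu(p,e)$ be the minimum of $|\nabla_Y\cL|$ over all $\zeta$ and all $Y\in S_p$ with $g(p,Y)=e$. It is attained because $S_p$ is compact and $|\nabla_Y\langle\zeta,N\rangle|\ge|\zeta|/2$. Choose a minimizing $Y=\Gamma(p,e)$ definably. Differentiating $g(p,\Gamma)=e$ gives $1\le\mu\,|\partial_e\Gamma|$ for all but finitely many such $e$. Set
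\[
\Phi(p,e)=\int_{-\infty}^e\|\partial_e\Gamma(p,t)\|_1\,dt,
\]
with integrand zero outside $g(p,S_p)$. Each coordinate of $\Gamma(p,\cdot)$ is bounded and has boundedly many intervals of monotonicity, so $\Phi$ is bounded and definable.

Choose boundedly many definable levels $c_1(p)<c_2(p)<\cdots$ that include the boundary points of $g(p,S_p)$, and between which $\Gamma$ is $C^1$ where defined and $\partial_e\Phi$ is monotone. Boundedness of $\Phi$ then gives $\partial_e\Phi\cdot\min_i|e-c_i|\lesssim1$. Thus, on $g(p,S_p)$,
\begin{equation}\label{eq:talweg}
\partial_e\Phi\ge1/\mu\ \text{ off the levels }c_i,\qquad \min_i|e-c_i|\lesssim\mu.
\end{equation}

At far points $p$ we also have, for all $Y\in S_p$ and all $\zeta$,
\begin{equation}\label{eq:verdier}
\rho\,|\nabla_p\cL-\nabla c_i|\lesssim|g-c_i|+|\nabla_Y\cL|.
\end{equation}
Along any one definable section $(Y(p),\zeta(p))$, this follows from the chain rule and Lemma \ref{lem:der} applied to $Y(p)$ and $g(p,Y(p))-c_i(p)$, since $\nabla_\zeta\cL=0$ on $S_p$. Where the left side is not identically zero, choose the section so that the ratio of the right side to the left is within $1/\rho$ of its infimum. As $\rho>K$, the infimum is bounded below, which proves \eqref{eq:verdier}.

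Apply Lemma \ref{lem:move} to the following families:
\begin{enumerate}[label=(\alph*),nosep]
\item the graph of $Y\mapsto(\nabla G,u)(\gamma(q)+\rho Y)$ over $\{|Y|\le2,\ \gamma(q)+\rho Y\in\Omega\}$;
\item the graph of $Y\mapsto\Phi(p,g(p,Y))$ over $S_p$;
\item the sets $\{Y\in S_p:g(p,Y)\le(c_i+c_{i+1})/2\}$.
\end{enumerate}
Let $\Lambda$ collect the resulting maps, together with the bounded maps $D\gamma$ and $\rho\nu$.

\step{2. Descent in one step.}
Fix a large $k$. Write $p=(q,\rho)=p_{k+1}$, evaluate $\gamma$, $\nu$ and $\Lambda$ there, and drop the index $k$ from increments. By the definition of the frame and Taylor's formula,
\begin{equation}\label{eq:drho}
\Delta\rho=\rho\langle\nu,\Delta q\rangle+\psi_k+O(|\Delta q|^2).
\end{equation}
Hence $\sum_k|\Delta p_k|^2<\infty$, $\psi_k\lesssim|\Delta p|$, and $\rho\nabla\omega(Y_k)=\psi_kY_k+O(|\Delta p|^2)$. Put
\[
\sigma=|\Delta Y|,\qquad \delta=|D\Lambda\,\Delta p|+|\Delta p|^2/\rho,
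\]
and split $\Delta s=z+v$, where
\[
z=\gamma(q)+\rho Y_k-s^k=D\gamma\,\Delta q+Y_k\Delta\rho+O(|\Delta p|^2),\qquad v=\rho\,\Delta Y.
\]
Note that $z\to0$ and $\rho(\sigma+\delta)\to0$. Write $\approx$ for equality up to $O(\rho\delta)+o(\rho\sigma)$; in particular, $|\Delta s|^2\approx0$.

The maps $\nabla G$ and $u$ are uniformly Lipschitz near $s^k$. By family (a), each therefore changes by $O(\rho\delta)$ between $s^k$ and $s^k+z$. With $Q=I-\nabla^2G(s^k)$, Lemma \ref{lem:flat} gives
\[
Qz\approx z,\qquad u(s^k+z)\approx z+v.
\]
Call $Y=Y_k+v'/\rho$ \emph{nearby} if $|v'|\lesssim\rho(\sigma+\delta)$. Since $P$ acts on each coordinate by a nondecreasing $1$-Lipschitz map,
\[
u(s^k+z+v')-u(s^k+z)\approx(\Pi Q-I)v'
\]
for a diagonal matrix $0\preceq\Pi\preceq I$ depending on $v'$. So \eqref{eq:FBE} yields
\begin{equation}\label{eq:gradE}
\nabla E(\gamma+\rho Y)\approx-z-Q(v-v')-Q\Pi Qv'.
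\end{equation}

From now on take $\zeta=\Delta q$ in $\cL$. Then
\[
\rho^{-1}\nabla_Y\cL=\nabla E+\rho\nabla\omega(Y)+D\gamma\,\Delta q+\rho\langle\nu,\Delta q\rangle Y.
\]
At $Y=Y_k$, the last three terms sum to $z+O(|\Delta p|^2)$ by \eqref{eq:drho}. So $z$ cancels. As $\nabla\omega$ is $\kappa$-Lipschitz, we obtain at nearby points
\begin{equation}\label{eq:gradL}
\rho^{-1}\nabla_Y\cL\approx-Q(v-v')-Q\Pi Qv'+v'',\qquad|v''|\le\kappa|v'|.
\end{equation}
In particular, $|\nabla_Y\cL|\lesssim\rho^2(\sigma+\delta)$ there. Put $v'=tv$, pair \eqref{eq:gradL} with $v$, and integrate over $t\in[0,1]$. Since $Q\succeq2\kappa I$ and $Q\Pi Q\succeq0$,
\[
\cL(p,Y_{k+1},\zeta)-\cL(p,Y_k,\zeta)\le\rho^2\big(-\tfrac\kappa3\sigma^2+C\sigma\delta\big).
\]
Consequently, for every $Y'\in S_p$ with $|Y'-Y_k|\lesssim\delta$,
\begin{equation}\label{eq:drop}
g(p,Y_{k+1})-g(p,Y')\le\rho^2\big(-\tfrac\kappa4\sigma^2+C\delta^2\big).
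\end{equation}
The short arc of $\{N=0\}$ from $Y'$ to $Y_{k+1}$ consists of nearby points of $S_p$. So every level $e$ between $g(p,Y')$ and $g(p,Y_{k+1})$, endpoints included, is attained at such a point, and
\begin{equation}\label{eq:between}
\mu(p,e)\lesssim\rho^2(\sigma+\delta).
\end{equation}

\step{3. The energy level determines the motion of the frame.}
Let $Y\in S_p$ be nearby, and let $\equiv$ mean equality up to $O(\rho(\sigma+\delta))$. By \eqref{eq:gradE}, $\nabla E\equiv-D\gamma\,\Delta q-Y\Delta\rho$. Since $\Lambda$ contains $D\gamma$ and $\rho\nu$, both $D^2\gamma\,\Delta q$ and $\rho\,D\nu\,\Delta q+\nu\Delta\rho$ are $O(\delta)$. Using the symmetry of $D^2\gamma$ and $D\nu$, and then $N(p,Y)=0$, we find
\begin{align*}
\nabla_q\cL&\equiv D\gamma^T\nabla E-\tfrac12\rho|Y|^2\nu\,\Delta\rho\equiv-D\gamma^TD\gamma\,\Delta q,\\
\partial_\rho\cL&=\langle Y,\nabla E\rangle+\tfrac12\rho|Y|^2\langle\nu,\Delta q\rangle+2\rho\,\omega(Y)
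\equiv-|Y|^2\big(\Delta\rho-\rho\langle\nu,\Delta q\rangle\big).
\end{align*}
Here $\rho\,\omega(Y)\equiv0$ because $\psi_k\lesssim|\Delta p|$. For the same reason $\psi_k(|Y|^2-1)\equiv0$, so \eqref{eq:drho} lets us drop the last factor $|Y|^2$. Thus $\nabla_p\cL\equiv-J\Delta p$, where
\[
J=\begin{pmatrix}D\gamma^TD\gamma&0\\-\rho\nu^T&1\end{pmatrix}
\]
has bounded inverse. Define functions of $p$ alone by
\[
\xi_i=-J^{-1}\nabla c_i,\qquad w_i=|D\Lambda\,\xi_i|+|\xi_i|^2/\rho.
\]
Suppose that $|g(p,Y)-c_i|\lesssim\rho^2(\sigma+\delta)$ at some nearby $Y\in S_p$. Then \eqref{eq:verdier} gives the first of the estimates
\begin{equation}\label{eq:vel}
|\Delta p-\xi_i|\lesssim\rho(\sigma+\delta),\qquad|\delta-w_i|=o(\sigma+\delta).
\end{equation}
The second follows from it, because $\rho|D\Lambda|$, $|\Delta p|$ and $|\xi_i|$ are all $o(1)$.

\step{4. One index works for all late steps.}
Let $e_k=g(p_k,Y_k)$, and let $i(k)$ be the index of the level $c_i(p_k)$ nearest to $e_k$, with ties broken downwards. Put $i_-=\liminf i(k)$ and $i_+=\limsup i(k)$.

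If $i_-\le i<i_+$, there are arbitrarily late steps with $i(k)\le i<i(k+1)$. At such a step, family (c) provides $Y'\in S_p$ with $|Y'-Y_k|\lesssim\delta$ and
\[
g(p,Y')\le(c_i+c_{i+1})/2<g(p,Y_{k+1}).
\]
Then \eqref{eq:drop} forces $\sigma\lesssim\delta$. Applying \eqref{eq:talweg} and \eqref{eq:between} at the midpoint gives $c_{i+1}-c_i\lesssim\rho^2\delta$. So \eqref{eq:vel} holds for both $i$ and $i+1$, and for a constant $C_0$,
\begin{equation}\label{eq:narrow}
c_{i+1}-c_i\le C_0\rho^2w_i,\qquad w_i\le2w_{i+1}\le4w_i.
\end{equation}
This is a definable condition on $p$, and we put its boundary in $Z_\ell$ for every $i$. The segments $[p_k,p_{k+1}]$ eventually miss $Z_\ell$, so \eqref{eq:narrow} holds at \emph{every} late step.

At any late step, \eqref{eq:talweg} and \eqref{eq:between} give $|e_{k+1}-c_{i(k+1)}|\lesssim\rho^2(\sigma+\delta)$. Hence $w_{i(k+1)}\lesssim\sigma+\delta$ by \eqref{eq:vel}, and then $|e_{k+1}-c_{i_-}|\lesssim\rho^2(\sigma+\delta)$ by \eqref{eq:narrow}. Thus \eqref{eq:vel} always holds for $i=i_-$. Write $\xi=\xi_{i_-}$ and $w=w_{i_-}$.

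\step{5. Summation.}
With $1/0=\infty$, put
\[
\tilde\Phi(p,e)=\int_{-\infty}^e\min\Big\{\partial_e\Phi(p,t),\frac1{\rho^2w(p)}\Big\}\,dt,
\qquad V_k=\tilde\Phi(p_k,e_k).
\]
The function $\tilde\Phi$ is bounded. It is definable, being made of boundedly many pieces that are linear or translates of $\Phi$. Let $\Lambda'$ be given by Lemma \ref{lem:move} for the curves $\{(\Phi,\tilde\Phi)(p,e):e\in\R\}$, and set $\delta'=\delta+|D\Lambda'\Delta p|$.

Family (b) provides $Y'\in S_p$ with
\[
|Y'-Y_k|+|\Phi(p,g(p,Y'))-\Phi(p_k,e_k)|\lesssim\delta.
\]
Since $\tilde\Phi(p,\cdot)$ is a $1$-Lipschitz function of $\Phi(p,\cdot)$, the choice of $\Lambda'$ then gives $|\tilde\Phi(p,g(p,Y'))-V_k|\lesssim\delta'$. Now pass from $Y'$ to $Y_{k+1}$, and fix a large constant $C_1$.
\begin{itemize}[nosep]
\item If $\sigma>C_1\delta$, then $g$ drops by $\gtrsim\rho^2\sigma^2$, by \eqref{eq:drop}. On the levels passed, $\partial_e\tilde\Phi\gtrsim1/(\rho^2\sigma)$ by \eqref{eq:talweg}, \eqref{eq:between} and \eqref{eq:vel}. So $\tilde\Phi$ drops by $\gtrsim\sigma$.
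\item If $\sigma\le C_1\delta$, then $w\ge\delta/2$ by \eqref{eq:vel}, and $g$ rises by $\lesssim\rho^2\delta^2$. So $\tilde\Phi$ rises by $\lesssim\delta$.
\end{itemize}
In both cases, for some $c>0$,
\begin{equation}\label{eq:lyap}
V_{k+1}-V_k\le-c\,\sigma+C\delta'.
\end{equation}

For each component $\varphi$ of $\Lambda$ or $\Lambda'$, the definable function $\langle\nabla\varphi,\xi\rangle$ has locally constant sign off $Z_\ell$. So it has one sign at all late $p_k$. With that sign, \eqref{eq:vel} and Lemma \ref{lem:der} give
\[
|\langle\nabla\varphi,\Delta p\rangle|\le\pm\big(\varphi(p_{k+1})-\varphi(p_k)\big)+C|\Delta p|^2+o(\sigma+\delta).
\]
The first term on the right telescopes, and the second is summable. Over any finite range of late indices we thus have $\sum\delta'\le C+o(1)\sum\sigma$. Summing \eqref{eq:lyap} now gives $\sum(\sigma+\delta)<\infty$. With \eqref{eq:vel}, this proves both estimates of the proposition.

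Finally, $\ell$ enters the definable objects above only through $\nu$, which is linear in the exponents $\alpha_i$. Carry out all constructions with the $\alpha_i$ and $C_0$ as real parameters, and for all possible values of $i_-$. This gives one definable family containing every $Z_\ell$.
\end{proof}

\subsection{Convergence to a critical point}

\begin{theorem}[{Stated as Theorem 6 in \cite{YRG}}]\label{thm:main}
Under \eqref{eq:smad}, the sequence \eqref{eq:MD} converges to a critical point of $\Psi$ from every initial point in $(0,\infty)^n$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:basic}, it is enough to prove convergence. Suppose that it fails, and take the objects of Lemma \ref{lem:graph}. Call a scale $f$ \emph{high} if $r_k/f(\bar q_k)\to0$, and \emph{low} otherwise. The scale $1$ is low, and every low scale is negligible compared with every high one.

\step{1. Only finitely many scales must be avoided.}
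Over an open cell that eventually contains $\bar q_k$, the part of $Z_\ell$ with $\rho>0$ is a finite union of graphs $\rho=f_j(q)$, $j\ge1$. One of the $f_j$ is $1$. Let $f_0$ be the distance to the union of the boundary of this cell and the sets that Lemma \ref{lem:der} attaches to the $f_j$ and the $\chi_i$. By Lemma \ref{lem:graph}(i), $f_0$ is high. By \eqref{eq:logder}, $|\nu|\lesssim1/f_0$, and each $f_j$ varies by a bounded factor on the ball of radius $f_0(q)/2$ about $q$.

There is therefore $\varepsilon_\ell>0$ such that Proposition \ref{prop:length} applies to every $\ell$-frame that eventually satisfies
\begin{equation}\label{eq:avoid}
\rho_k\le\varepsilon_\ell f_j(q_k)\ \text{ for all high }f_j,\qquad
\rho_k\ge f_j(q_k)/\varepsilon_\ell\ \text{ for all low }f_j.
\end{equation}

As $\ell$ varies, the $f_j$ can all be taken from one definable family. By Lemma \ref{lem:finite} in Appendix \ref{app}, they fall into finitely many $\asymp$-classes. Choose a high monomial $\ell_+$ that is $\lesssim$ all the high classes. Call a low monomial \emph{admissible} if it is $\gtrsim$ all the low classes. Every low scale is $\lesssim$ some admissible monomial.

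If $d=0$, all scales are constant and low. In that case omit $f_0$, $\ell_+$ and the next step.

\step{2. For admissible $\ell$, the ratio $f=\ell_+/\ell$ is almost increasing.}
Start an $\ell_+$-frame with a small $\beta$ at a sufficiently late index. Since $\ell_+$ is high, $|Y_k|<1$ and $\beta_k=\beta$ throughout, and \eqref{eq:avoid} holds. We have $|\nabla\log f|\lesssim1/f_0\lesssim1/\rho_k$, and $\nabla^2\log f$ is bounded along the segments $[q_k,q_{k+1}]$ by \eqref{eq:slow}. The second estimate of Proposition \ref{prop:length} therefore shows that $\Delta\log f(q_k)$ equals a definable function of $q_{k+1}$ plus an absolutely summable error. That function eventually has constant sign, which must be positive because $f(q_k)\to\infty$. Thus
\begin{equation}\label{eq:mono}
f(\bar q_i)\lesssim f(\bar q_k)\qquad\text{for all large }i\le k.
\end{equation}

\step{3. The contradiction.}
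Let $\ell$ be admissible, and start an $\ell$-frame with a large $\beta_{k_0}$. The lower bounds in \eqref{eq:avoid} hold because $\beta_k$ is nondecreasing. Since $\vartheta_k=o(f(\bar q_k))$, \eqref{eq:wall} and \eqref{eq:mono} give $\beta_k=o(f(\bar q_k))$. So $\rho_k=o(\ell_+(q_k))$, and the upper bounds hold too. By Proposition \ref{prop:length}, $Y_k$ converges.

Suppose first that $\beta_k$ is bounded for some admissible $\ell$. With $t_k=\ell(q_k)\gtrsim1$, the quotient $(s^k-\gamma(q_k))/t_k$ converges. So does $(1+|s^k-\gamma(q_k)|)/t_k$, and its limit is positive because $\ell$ is low. Hence $t_k\lesssim r_k$. As $(q_k,t_k)$ is non-oscillating, this contradicts Lemma \ref{lem:graph}(ii).

Otherwise $\beta_k\to\infty$ for every admissible $\ell$. Then $|Y_k|>1$ infinitely often, so $|Y_k|\to1$. Hence $\rho_k\asymp r_k$ and $r_k/\ell(\bar q_k)\to\infty$. It follows that the ratio of $r_k$ to any scale tends to $0$ or $\infty$. In any one of these frames the same is then true of $\rho_k$, so $(q_k,\rho_k)$ is non-oscillating by cell decomposition. Taking $t_k=\rho_k$ again contradicts Lemma \ref{lem:graph}(ii).
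\end{proof}

\section{Conclusions}\label{sec:concl}

The convergence theorem of \cite{YRG} is true as stated, and analyticity is the only property of the regularizer that it needs. If the iterates stay away from zero, the classical \L{}ojasiewicz argument on the faces of the box suffices. In the presence of blur the limit can have zero entries, and convergence then follows from the length estimate of Proposition \ref{prop:length}.

\appendix
\section{Functions definable in an $o$-minimal structure}\label{app}

\emph{Definable} means definable, with real parameters, in $\R_{\mathrm{an}}$; equivalently, globally subanalytic. A function analytic near a compact semialgebraic set is definable on that set. We use the following facts.

\begin{enumerate}[label=(A\arabic*)]
\item The structure $\R_{\mathrm{an}}$ is $o$-minimal, and every definable function of one variable is bounded by a polynomial near $+\infty$. The monotonicity theorem, $C^3$ cell decomposition, finiteness of the number of connected components, and definable choice hold uniformly in parameters. For nonempty definable $X$, $\dim(\overline X\setminus X)<\dim X$. See \cite{DM}.

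In particular, up to a set of smaller dimension, a definable set of dimension $d$ is a finite union of $C^3$ graphs with bounded derivative over open subsets of coordinate $d$-planes. To see this, split its smooth part according to the largest $d\times d$ minor of an orthonormal tangent frame, and apply cell decomposition.

\item \emph{Valuation inequality} \cite{vdD}. Let $b_k\in\R^d$ be non-oscillating. The eventually positive sequences $f(b_k)$, with $f$ definable, taken modulo $\asymp$, form under multiplication a $\mathbb Q$-vector space of dimension at most $d$.

\item \emph{Definability of types over $\R$} \cite{MS}. If $b_k\in\R^d$ is non-oscillating and $X_t\subset\R^d$ is a definable family, then $\{t:b_k\in X_t\text{ for all large }k\}$ is definable.
\end{enumerate}

\begin{lemma}\label{lem:finite}
Let $b_k$ be non-oscillating, and let $f_t$ be a definable family of functions. The eventually positive sequences $f_t(b_k)$ fall into finitely many $\asymp$-classes.
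\end{lemma}

\begin{proof}
By (A3), the set of $(t,t',C)$ such that eventually $0<f_t\le Cf_{t'}$ and $0<f_{t'}\le Cf_t$ at $b_k$ is definable. So $\asymp$ is a definable equivalence relation on the parameters, and it has a definable set of representatives. This set is countable by (A2), and a countable definable set is finite.
\end{proof}

Remark \ref{rem:interior} uses instead the \L{}ojasiewicz inequality \cite{Loj}, in the following form. Let $f$ be analytic near a compact set $X$, and let $c\in\R$. For all sufficiently small $\alpha>0$, we have $|f-c|^{1-\alpha}\lesssim|\nabla f|$ at the points of $X$ where $f$ is sufficiently close to $c$.

\end{document}
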